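# A Predictor-Corrector Method for Strongly Pseudomonotone Quasiconvex Equilibrium Problems of Piecewise Lipschitz Type

Claude

*Autonomous unpublished manuscript*

We study equilibrium problems in a Hilbert space whose solution satisfies $f(y,x^*)\le -r\|y-x^*\|^2$, as it does under strong pseudomonotonicity. The sections $f(x,\cdot)$ need only be lower semicontinuous and quasiconvex. The Lipschitz-type inequality, with constants $c,d$, is imposed only inside each of $m$ arbitrary pieces of the feasible set; for $m>1$ we also require $f$ to be bounded below on bounded sets. For every $r>0$ we give a predictor-corrector method whose iterates converge linearly, with a ratio depending only on $(c+d)/r$. Iteration $k$ uses two sections if $m=1$, an amortized number $O(m)$ if the sections are convex, and a number of order $m^2k$ in general. When $c=d$ and $c/r$ exceeds an absolute constant, the total cost in the first two cases has optimal order for this class. In the general case the factor $m^2$ is necessary for deterministic methods, up to $\log m$.

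## 1. Introduction

Optimization problems, variational inequalities and noncooperative games can all be written as equilibrium problems [1]. Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$. The problem is to

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad \forall y\in C. \tag{EP}$$

Proximal methods with prediction go back to Flåm and Antipin [2]. Their analysis usually rests on convexity of the sections $f(x,\cdot)$ and on Mastroeni's Lipschitz-type inequality [3]

$$f(x,z)\le f(x,y)+f(y,z)+c\|x-y\|^2+d\|y-z\|^2. \tag{1}$$

Building on the bundle method of [4], Bao, Huang and Xia [5, Theorems 15 and 16] considered a solvable problem in $\mathbb R^n$ with $f$ continuous and convex in its second argument. They assumed (1) for all $x,y,z$, together with strong pseudomonotonicity:

$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le -r\|x-y\|^2. \tag{2}$$

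They also required $r$ to be large compared with $c$ and $d$. Their conclusion is that the iterates are bounded, the steps tend to zero, and the cluster points are solutions.

Other work relaxes parts of these hypotheses. For convex sections and a global Lipschitz-type condition, extragradient methods need no lower bound on $r$ [6], and linear rates under (2) are known [7, 8]. Linesearch methods dispense with (1) and give asymptotic convergence; see [9] for a recent example. For quasiconvex sections, Yen and Muu [10, 11] obtained asymptotic results, while the proximal point methods of [12, 13] assume strongly quasiconvex sections. In convex minimization, Zhang and Sra [14] and Lin and Zhang [15] obtained linear rates for piecewise smooth objectives. We borrow from [14] the idea that progress is made when two trial points fall in the same piece.

We strengthen the theorem of [5], using a different predictor and corrector. First, any $r>0$ is allowed, and we obtain a linear rate independent of the dimension. Secondly, convexity is replaced by quasiconvexity, and continuity in the first argument is dropped. Thirdly, (1) is required only when $x$ and $y$ lie in the same piece. To our knowledge, the rate is new for quasiconvex sections even with one piece, and for general convex sections with several pieces. We also prove lower bounds.

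We write $B(x,\rho)$ for a closed ball and use the following notion.

**Definition 1.** The bifunction $f$ is of *piecewise Lipschitz type* $(m,c,d)$, where $c,d\ge0$, if $C$ is partitioned into at most $m$ sets, called pieces, such that (1) holds for all $z\in C$ whenever $x,y$ belong to the same piece. A *call* at $y\in C$ returns the section $f(y,\cdot)$ and the index of the piece containing $y$.

The pieces may have any shape and are not given in advance. Cost is measured in calls, so computations with sections already obtained are not counted. An extragradient iteration makes two calls.

Section 2 describes the method. Section 3 proves the main theorem and examines the role of convexity. Section 4 treats variational inequalities, which supply the matching lower bound. Section 5 concludes.

## 2. Main Algorithm

**Assumption 2.**

(i) Each $f(x,\cdot)$ is lower semicontinuous and quasiconvex.

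(ii) There are $x^*\in C$ and $r>0$ such that $f(y,x^*)\le-r\|y-x^*\|^2$ for all $y\in C$.

(iii) $f$ is of piecewise Lipschitz type $(m,c,d)$.

By (ii), no point other than $x^*$ solves (EP). Thus $x^*$ is the unique solution whenever a solution exists. Solvability and (2) imply (ii), so the hypotheses of [5] imply Assumption 2 with $m=1$.

Condition (ii) passes to every minorant of $f$. Hence it suffices that some minorant vanishing on the diagonal satisfy (i) and (iii); the method is then run on that minorant.

**Example 3.** Let $f(x,y)=\Phi(x,y)-\Phi(x,x)$, where $\Phi=\max_{i\le m}\Phi_i$ is a worst case over $m$ scenarios. Suppose each $f_i(x,y)=\Phi_i(x,y)-\Phi_i(x,x)$ satisfies (i) and (1). If $i(x)$ is an index active at $(x,x)$, then $f_{i(x)}(x,y)$ is such a minorant.

For instance, take $f(x,y)=|x+y|-2|x|+x(y-x)$ on $[-1,1]$. It is continuous and strongly monotone, with solution $0$. The choice $y=-x$, $z=x$, $x\to0$ shows that (1) fails for all $c,d$. The minimizer of $\alpha f(x,y)+\frac12(y-x)^2$ is $y=-x$ whenever $|2-\alpha||x|\le\alpha$, so the proximal iteration with constant $\alpha$ oscillates forever from such points. Yet the minorant $(x+\operatorname{sgn}x)(y-x)$, with $\operatorname{sgn}0=1$, is of type $(2,\frac12,\frac12)$.

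Fix $x^0\in C$ and $R>0$ with $R\ge\|x^0-x^*\|$. Put

$$\kappa=1+\frac{c+d}{r},\quad q=\Big(1-\frac1{1024\kappa}\Big)^{1/2},\quad R_k=q^kR,\quad \delta_k=\frac{R_k}{32\sqrt\kappa},\quad \eta_k=\frac{rR_k^2}{32}.$$

The predictor's task is to exclude a whole ball around the current point.

**Definition 4.** A *prediction* at $x^k$ consists of a closed convex set $Z_k$ with $x^*\in Z_k\subset C$ and a finite set $Y_k\subset C\cap B(x^k,2\delta_k)$ such that

$$H_k=\{z\in Z_k: f(y,z)\le-2\eta_k\ \ \forall y\in Y_k\}$$

does not meet $B(x^k,\delta_k)$.

The set $H_k$ is closed and convex by (i).

**Algorithm 5.** Let $\varepsilon\ge0$ be a tolerance.

*Step 1.* Set $k=0$.

*Step 2 (predictor).* Find a prediction at $x^k$ by one of Algorithms 6–8, the same one for all $k$.

*Step 3 (corrector).* If $H_k=\emptyset$, let $\tilde x=x^k$. Otherwise obtain $\tilde x$ by moving a distance $\delta_k$ from $x^k$ towards its projection onto $H_k$. Let $x^{k+1}$ be the projection of $\tilde x$ onto $Z_k$.

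*Step 4.* Increase $k$ by one. Stop if $R_k\le\varepsilon$, and otherwise return to Step 2.

Write $U_k=C\cap B(x^k,\delta_k)$. With one piece, a single inexact trust-region step suffices.

**Algorithm 6 (one piece).** Call at $x^k$, and choose $y\in U_k$ with $f(x^k,y)\le\inf_{U_k}f(x^k,\cdot)+\eta_k$. Call at $y$ and return $Z_k=C$, $Y_k=\{y\}$.

With several pieces, we demand a decrease in one section from each piece, and adjust the demands by doubling and halving.

**Algorithm 7 (quasiconvex sections).** Start with an empty list of triples $(u_j,y_j,\tau_j)$. Repeatedly form

$$\Omega=\{z\in U_k: f(u_j,z)\le f(u_j,y_j)-\tau_j\ \ \forall j\}$$

and act as follows.

(a) If $\Omega\ne\emptyset$, call at any $y\in\Omega$. If $y$ lies in the piece of some $u_j$, *update* $j$: set $y_j=y$ and double $\tau_j$. Otherwise append $(y,y,\eta_k)$.

(b) If $\Omega=\emptyset$ and some $\tau_j>\eta_k$, halve every $\tau_j$ that exceeds $\eta_k$.

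(c) If $\Omega=\emptyset$ and all $\tau_j=\eta_k$, return $Z_k=C$ and $Y_k=\{y_j\}_j$.

For convex sections we adapt the method of centers [16]. Put $s_y(z)=-f(y,z)$.

**Algorithm 8 (convex sections).** A set $Z$ and a set $A$ of *anchors*, at most one per piece, are carried from one iteration to the next. Initially $Z=C$ and $A=\emptyset$. At the start of iteration $k$, set $Y=\emptyset$.

(a) Call at a maximizer $y$ of

$$\Psi(z)=\sum_{a\in A}\log\Big(1+\frac{s_a(z)}{\eta_k}\Big)$$

over $\Lambda=\{z\in Z\cap B(x^k,2\delta_k): s_v(z)\ge\eta_k\ \ \forall v\in Y\}$.

(b) If $\{z\in Z:s_v(z)\ge2\eta_k\ \ \forall v\in Y\cup\{y\}\}$ misses $B(x^k,\delta_k)$, return $Z_k=Z$ and $Y_k=Y\cup\{y\}$, leaving $Z$ and $A$ unchanged.

(c) Otherwise add $y$ to $Y$, replace $Z$ by $Z\cap\{s_y\ge0\}$, make $y$ the anchor of its piece, and go to (a).

## 3. Convergence Analysis

For Algorithms 7 and 8 we suppose that there is a finite $M\ge rR^2$ with

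$$f(y,z)\ge-M\qquad\forall y,z\in C\cap B(x^0,3R). \tag{3}$$

This is automatic for continuous $f$ in $\mathbb R^n$. The algorithms use neither $M$ nor $m$.

**Theorem 9.** *Let Assumption 2 hold. In each of the following cases Algorithm 5 is well defined and*

$$\|x^k-x^*\|\le R\Big(1-\frac1{1024\kappa}\Big)^{k/2}. \tag{4}$$

*The number $T_k$ of calls used to compute $x^k$ is bounded as follows.*

(a) *If $m=1$ and Algorithm 6 is used, then $T_k\le2k$.*

(b) *If (3) holds and Algorithm 7 is used, then $T_k\le4m^2k\log_2\big(32M/(rR_k^2)\big)$.*

(c) *If (3) holds, the sections are convex and Algorithm 8 is used, then*

$$T_k\le16mk+4m\log\big(1+32M/(rR^2)\big).$$

Thus $\lceil2048\kappa\log(R/\varepsilon)\rceil$ iterations give accuracy $\varepsilon\in(0,R)$. In particular the sequence is bounded, its steps tend to zero, and it converges in norm to $x^*$.

The proof consists of four lemmas. Since $16(c+d)\delta_k^2\le\eta_k/2$, inequality (1) gives

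$$f(a,z)\le f(a,y)+f(y,z)+\eta_k/2 \tag{5}$$

whenever $a,y,z\in C\cap B(x^k,2\delta_k)$ and $a,y$ share a piece.

**Lemma 10.** *If $\|x^k-x^*\|\le R_k$ and Step 2 returns a prediction, then $\|x^{k+1}-x^*\|\le R_{k+1}$.*

*Proof.* Since $x^*\in Z_k$, it suffices to bound $\|\tilde x-x^*\|$. If $\|x^k-x^*\|<R_k/2$, this distance is at most $R_k/2+\delta_k\le qR_k$.

Otherwise every $y\in Y_k$ satisfies $\|y-x^*\|\ge R_k/4$, so $f(y,x^*)\le-2\eta_k$. Hence $x^*\in H_k$. Let $e$ be the unit vector from $x^k$ towards its projection onto $H_k$. The projection inequality gives $\langle e,x^*-x^k\rangle\ge\operatorname{dist}(x^k,H_k)\ge\delta_k$. Therefore

$$\|\tilde x-x^*\|^2\le\|x^k-x^*\|^2-\delta_k^2\le q^2R_k^2.\qquad\square$$

By induction, (4) holds as long as the iterates are defined. Then $B(x^k,2\delta_k)\subset B(x^0,3R)$, so (3) applies to all trial points.

**Lemma 11.** *If $m=1$, Algorithm 6 returns a prediction.*

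*Proof.* The infimum is finite, because $f(x^k,\cdot)$ is weakly lower semicontinuous and $U_k$ is weakly compact. For $z\in U_k$, (5) gives

$$f(y,z)\ge f(x^k,z)-f(x^k,y)-\eta_k/2>-2\eta_k.\qquad\square$$

**Lemma 12.** *Under (3), Algorithm 7 returns a prediction after at most $4m^2\lambda$ calls, where $\lambda=\log_2(M/\eta_k)$.*

*Proof.* The points $u_j$ lie in different pieces, so there are at most $m$ triples. Fix any call, made at a point $w$, and consider the operations preceding it. During these operations put

$$\gamma_j=f(u_j,y_j)-f(u_j,w).$$

When triple $j$ is created, $\gamma_j\le M$. An update that changes $\tau_j$ from $\tau$ to $2\tau$ lowers $\gamma_j$ by at least $\tau$. When $w$ is chosen it lies in $\Omega$, so then $\gamma_j\ge\tau_j\ge\eta_k$. Hence $\eta_k\le\gamma_j\le M$ throughout.

At each execution of (b) we have $w\notin\Omega$, so $\tau_j>\gamma_j$ for some $j$. Charge the execution to this $j$, and note that $\tau_j$ is indeed halved. Nothing is charged to $j$ before its first update.

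Suppose an update changes $(\tau,\gamma)$ to $(2\tau,\gamma')$, and $n\ge1$ executions are charged to $j$ before it is updated again. Then $2\tau/2^{n-1}>\gamma'$, and so

$$\frac\gamma{\gamma'}\ge1+\frac\tau{\gamma'}>1+2^{n-2}\ge2^{n/2}.$$

Multiplying over the updates shows that at most $2\lambda$ executions are charged to $j$. Thus (b) is executed at most $2m\lambda$ times.

When $w$ is chosen, $\tau_j\le M$. Therefore $\tau_j$ has been doubled at most $\lambda+2m\lambda$ times. Since $\lambda\ge5$, the number of calls up to and including $w$ is at most

$$1+m(1+\lambda+2m\lambda)\le4m^2\lambda.$$

Only finitely many halvings can occur in a row, so (c) is reached. If $z\in H_k\cap U_k$ at that moment, (5) gives $f(u_j,z)\le f(u_j,y_j)-\eta_k$ for every $j$. This contradicts $\Omega=\emptyset$. $\square$

**Lemma 13.** *Under the hypotheses of Theorem 9(c), Algorithm 8 always returns a prediction, and the stated bound on $T_k$ holds.*

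*Proof.* At all times $Z$ is closed and convex, it contains $x^*$, and $s_a\ge0$ on $Z$ for $a\in A\cup Y$. At each execution of (a) there is a point

$$w\in Z\cap B(x^k,\delta_k)\quad\text{with}\quad s_v(w)\ge2\eta_k\ \ \forall v\in Y. \tag{6}$$

At the start of an iteration take $w=x^k$; afterwards $w$ exists because the test (b) failed. Thus $\Lambda$ is nonempty and weakly compact, and the upper semicontinuous concave function $\Psi$ attains a maximum $V\ge0$ on it. The first value of $V$ is $0$.

For $z\in\Lambda$ and $t\in[0,1]$, concavity gives $s_b(y+t(z-y))\ge s_b(y)+t(s_b(z)-s_b(y))$. Letting $t\downarrow0$ and using the maximality of $y$, we obtain

$$\sum_{b\in A}\frac{s_b(z)-s_b(y)}{\eta_k+s_b(y)}\le0. \tag{7}$$

Now let $z$ and $V'$ be the maximizer and the value at the next execution of (a). In Cases 1–3 step (c) is performed, so $z\in\Lambda$.

*Case 1: $y$ replaces an anchor $a\in Y$.* Then $\sigma=s_a(y)\ge\eta_k$, and (5) gives $s_y(z)\le s_a(z)-\sigma+\eta_k/2$. By $\log t\le t-1$ and (7),

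$$V'-V\le\frac{s_y(z)-\sigma}{\eta_k+\sigma}+\sum_{b\ne a}\frac{s_b(z)-s_b(y)}{\eta_k+s_b(y)}\le\frac{\eta_k/2-\sigma}{\eta_k+\sigma}\le-\frac14 .$$

*Case 2: $y$ replaces an anchor $a$ from iteration $k-n$, with $n\ge1$.* At the end of any iteration $i$, the point $w$ of (6) lies in $Z_i$. Hence

$$\|x^{i+1}-w\|\le\|\tilde x-w\|\le2\delta_i, \tag{8}$$

and $\|x^{i+1}-x^i\|\le3\delta_i$. It follows that $\|a-y\|\le7n\delta_{k-n}$. Since $s_a(y)\ge0$, inequality (1) yields $s_y(z)\le s_a(z)+2n^2\eta_{k-n}$. Therefore

$$V'-V\le\log(1+2n^2q^{-2n})\le2n.$$

*Case 3: $y$ is the first anchor of its piece.* With $\ell=\log(1+M/\eta_0)$, we have

$$V'-V\le\log(1+M/\eta_k)\le\ell+2k.$$

*Case 4: the iteration ends.* Now $z\in Z\cap B(x^{k+1},2\delta_{k+1})$, so $\|z-w\|\le4\delta_k$ by (8). By (6) and concavity, $z'=(3w+z)/4$ lies in the old $\Lambda$, and $s_a(z')\ge s_a(z)/4$ for all anchors. Hence

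$$V'-V\le m\log(4q^{-2})\le\tfrac32m.$$

Consider any finite initial part of the first $k$ iterations. Cases 2 and 3 raise $V$ by at most $\ell+2k$ per piece in total, since the differences $n$ telescope. Case 4 raises it by at most $\frac32mk$ in total. As $V\ge0$, Case 1 occurs at most $4m\ell+14mk$ times.

Cases 2 and 3 together occur at most $m$ times per iteration, and Case 4 once. Thus every iteration ends, and $T_k\le4m\ell+16mk$. The returned sets form a prediction by the test (b). $\square$

Lemmas 10–13 prove Theorem 9.

**Remark 14.** Part (b) remains true if calls do not report the index of the piece. In Algorithm 7(a), update any $j$ for which (5) holds with $a=u_j$ and all $z\in U_k$, and append a triple only if there is no such $j$. The points $u_j$ still lie in different pieces, so the proof is unchanged. This test needs no further call, although it may be a nonconvex problem.

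We next show that the factor $m^2$ is a real cost of quasiconvexity. An analogous quadratic cost is known in the online learning of boxes [17, 18].

**Proposition 15.** *Let $m\ge3$ and $M\ge rR^2$. Suppose a deterministic method finds a point at distance less than $R/2$ from $x^*$ for all solvable finite-dimensional problems satisfying Assumption 2 with $c=d=0$, condition (3), and $\|x^0-x^*\|\le R$. Then on some such problem it makes at least*

$$\frac{m^2}{16}\Big\lfloor\frac{\log(M/(rR^2))}{\log(2m)}\Big\rfloor$$

*calls.*

*Proof.* Let $t$ be the integer part above, and let $p=m-1$. A *word* is a concatenation of $t$ blocks, each consisting of $\lfloor p/2\rfloor$ distinct letters from $\{1,\dots,p\}$.

Given a word $\omega$, start with $p$ copies of $[0,M)$ and read its letters in order. The letter $i$ replaces the $i$th interval by its lowest $1/p$ part, and removes the lowest $1/p$ part from every other interval. A block multiplies each length by at least $1/(2p)$, so the final lengths are at least $rR^2$. Let $v_i(\omega)$ be the final left endpoints. If $\omega$ has the letter $i$ at the first position where it differs from $\omega^*$, then

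$$v_i(\omega^*)-v_i(\omega)\ge rR^2. \tag{9}$$

Let $C$ be a regular simplex of edge $R$ whose vertices are the words, in a fixed order. Let $\varphi_i(z)$ be the maximum of $-v_i(\omega)$ over the vertices in the support of $z$. Its sublevel sets are faces, so it is quasiconvex and lower semicontinuous.

Let $x^*$ be a vertex $\omega^*$, placed in a piece of its own with $f(x^*,\cdot)=0$. For $y\ne x^*$, take the first vertex $\omega\ne\omega^*$ in its support, and take $i$ as in (9). Put $y$ in piece $i$ and set $f(y,z)=\varphi_i(z)-\varphi_i(y)$. Then (1) holds on pieces with $c=d=0$, we have $f\ge-M$, and (9) gives (ii).

An adversary maintains a prefix of $\omega^*$ and a set $S$ of candidates for the next letter. At a call, let $\omega$ be the first vertex in the support. If $\omega$ does not extend the prefix, the answer is already determined. Otherwise the adversary answers with the next letter of $\omega$ and deletes that letter from $S$. When one candidate remains, it is appended, and $S$ is reset to all admissible next letters, of which there are at least $p/2+1$.

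Each position therefore takes at least $p/2$ calls. Before $t\lfloor p/2\rfloor p/2\ge tm^2/16$ calls have been made, two vertices at distance $R$ are consistent with all answers. $\square$

For the same task Theorem 9 uses $O(m^2\log(2M/(rR^2)))$ calls, and only $O(m\log(2M/(rR^2)))$ if the sections are convex.

**Remark 16.** Quasiconvexity cannot simply be omitted. On the unit ball of $\mathbb R^n$, let $\chi(y)=\max\{0,1-4\|y-x^*\|\}$ and

$$f(y,z)=-r\|y-z\|^2+r\chi(y)\big(\|z-x^*\|^2-\|y-x^*\|^2\big).$$

Then $x^*$ solves (EP) and (ii) holds. Moreover $f(x,z)-f(x,y)-f(y,z)\le18r\|x-y\|\|y-z\|$, so (1) holds everywhere with $c=d=9r$. The answer to a call outside $B(x^*,1/4)$ does not depend on $x^*$. Comparing volumes, a deterministic method needs at least $4^n-1$ calls to reach accuracy $1/4$.

## 4. Application to Variational Inequality Problems

For $f(x,y)=\langle F(x),y-x\rangle$, problem (EP) is a variational inequality. The sections are affine, and Assumption 2 becomes

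$$\langle F(x),x-x^*\rangle\ge r\|x-x^*\|^2\qquad(x\in C), \tag{10}$$

$$\langle F(x)-F(y),z-y\rangle\le c\|x-y\|^2+d\|y-z\|^2\qquad(x,y\text{ in one piece},\ z\in C). \tag{11}$$

The map $F$ may be discontinuous. Under (3), (10) and (11), Theorem 9(c) gives accuracy $\varepsilon\le R/2$ after

$$O\Big(m\kappa\log\frac R\varepsilon+m\log\frac{2M}{rR^2}\Big)$$

calls. We show that this order is optimal, and with it the orders in Theorem 9(a) and (c). The proof uses the string-guessing technique of [19]. It concerns the class (10)–(11); the hard instances are not claimed to be pseudomonotone.

**Theorem 17.** *There is an absolute constant $K$ with the following property. Let $m\ge1$, $c=d\ge Kr$ and $0<\varepsilon\le R/100$. Consider the solvable finite-dimensional variational inequalities on sets $C\subset B(0,R)$, with $x^0=0\in C$, that satisfy (10), (11) with $m$ pieces, and (3) with $M=KrR^2$. If a possibly randomized method makes at most $T$ calls and attains accuracy $\varepsilon$ with probability at least $2/3$ on each of them, then*

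$$T\ge K^{-1}m\kappa\log(R/\varepsilon).$$

*Proof. Construction.* Let $p=\lfloor(m-1)/2\rfloor$ if $m\ge129$, and $p=64$ otherwise. Take $N\ge2$ and a large integer $J$, both fixed below. Put

$$\rho_b^2=\frac{R^2}N\Big(1-\frac1N\Big)^{b-1},\qquad\gamma_b=\frac{\rho_b}{\sqrt p},\qquad C=\prod_{b=1}^J[-\gamma_b,\gamma_b]^p.$$

Then $\sum_{j\ge b}\rho_j^2\le N\rho_b^2$. The $b$th block of $x^*$ is $\gamma_b\sigma_b$, where the $\sigma_b\in\{\pm1\}^p$ are independent and uniform.

For $x\in C$ write $v=x-x^*$. Let $v_b$, $v_{<b}$ and $v_{\ge b}$ be its restrictions to the indicated blocks, extended by zero. Let $t_b=\|v_b\|/\rho_b$, with $v_b=0$ for $b>J$. Let $b(x)$ be the first $b$ with $t_b>1/8$, or $J+1$ if there is none. Note that $\|v_{\ge b}\|^2\le4N\rho_b^2$.

For $b\le J$, put $u_b=\min\{1,(16t_b-1)_+\}$ and $h_b=\max_{j\le b}u_j$. Set $h_0=0$, $h_{J+1}=1$ and $w_b=h_b-h_{b-1}$. Define

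$$F_0(x)=r\sum_{b=1}^{J+1}w_b\,(v_{<b}+1024N\,v_b).$$

The weights are nonnegative and sum to one. If $b\le J$ and $w_b>0$, then $t_b>1/16$, so $1024N\|v_b\|^2\ge\|v_{\ge b}\|^2$. Hence $F_0$ satisfies (10). Also, $F_0(x)$ involves only the signs in blocks up to $b(x)$.

The map $F_0$ is $O(rN)$-Lipschitz. Indeed, its $b$th block is $r(1-h_b+1024Nw_b)v_b$, and $\|v_b\|\le2\rho_b$. For increments between two points we have $\rho_b|\Delta u_b|\le16\|\Delta x_b\|$, and therefore

$$\sum_{b\le J}\rho_b^2|\Delta h_b|^2\le256N\|\Delta x\|^2,\qquad\sum_{b\le J}\rho_b^2|\Delta w_b|^2\le1024\|\Delta x\|^2.$$

The first bound uses $|\Delta h_b|^2\le\sum_{j\le b}|\Delta u_j|^2$. For the second, the map $u\mapsto w$ is continuous and piecewise linear. On each linear region $w_b$ equals $0$, $u_b$, or $u_b-u_{b'}$, where $b'<b$ is the preceding record of $u$. Each index serves as $b'$ at most once, and $\rho_b\le\rho_{b'}$. So this map is $2$-Lipschitz in the weighted norm.

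If $m<129$, take $F=F_0$ with one piece. Otherwise let $b=b(x)$. If $t_{b+1}\le1/4$, put $x$ in piece $0$ and set $F(x)=F_0(x)$. If $t_{b+1}>1/4$, let $i$ be the first coordinate with $|v_{b,i}|>\gamma_b/8$. Put $x$ in piece $(i,\,b\bmod2)$ and set

$$F(x)=rv_{<b}-32rN\rho_b^2\gamma_b^{-1}\sigma_{b,i}\,e_{b,i}, \tag{12}$$

where $e_{b,i}$ is the coordinate vector. There are at most $2p+1\le m$ pieces. Since $-\sigma_{b,i}v_{b,i}=|v_{b,i}|$, condition (10) holds. Also $F(x^*)=0$, and (3) holds with $M=O(rR^2)$.

To check (11), let $x,y$ share a piece other than $0$. If $b(x)=b(y)$, then $\|F(x)-F(y)\|\le r\|x-y\|$. Otherwise let $b$ be the smaller index. The larger is at least $b+2$, so $t_{b+1}$ exceeds $1/4$ at one point and is at most $1/8$ at the other. Thus $\|x-y\|\ge\rho_b/12$.

The first terms of (12) then differ in norm by at most $r\|x-y\|+2r\sqrt N\rho_b$. The second terms contribute at most $128rN\rho_b^2$ to the left side of (11). Consequently (11) holds with $c=d=K_1rN$ for an absolute constant $K_1$. We choose $N=c/(K_1r)$, which is at least $2$ if $K\ge2K_1$.

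*Counting calls.* By fixing its random choices, we may assume the method deterministic. Call $x$ *$j$-deep* if $b(x)\ge j-1$ and $\min\{t_j,t_{j+1}\}\le1/4$. A $(j+2)$-deep point is $j$-deep.

At a point that is not $j$-deep, the answer can be computed from $\sigma_1,\dots,\sigma_j$. If $m\ge129$, this computation at most scans $\sigma_j$ up to the first $i$ with $|v_{j,i}|>\gamma_j/8$.

Let $\theta_j$ be the time of the first $j$-deep call, or $\infty$ if there is none. This time, and the points called up to it, depend only on $\sigma_1,\dots,\sigma_{j+1}$. With $n_0=\lfloor p/64\rfloor$, we claim that

$$\mathbb P(\theta_j<\infty,\ \theta_{j+2}<\theta_j+n_0)\le1/15. \tag{13}$$

Condition on $\sigma_1,\dots,\sigma_{j+1}$, with $\theta_j<\infty$. Generate $n_0$ trial points from time $\theta_j$ on, answering as if none were $(j+2)$-deep. (If $m<129$, then $n_0=1$ and no answer is needed.) This run agrees with the true one up to and including the first $(j+2)$-deep point.

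Each newly scanned sign ends its scan with probability at least $1/2$. Hence the probability that more than $p/2$ signs of $\sigma_{j+2}$ are exposed is at most $4n_0/p$. No sign of $\sigma_{j+3}$ is exposed.

The inequality $t_b\le1/4$ requires that at most $p/16$ coordinates satisfy $\sigma_{b,i}x_{b,i}\le0$. While at least $p/2$ signs of the block are unexposed, this has conditional probability at most $e^{-p/8}$, by Hoeffding's inequality. Since $4n_0/p+2n_0e^{-p/8}<1/15$, claim (13) follows.

Let $Q=\lfloor\frac N4\log(R/\varepsilon)\rfloor$ and suppose $T\le n_0Q/2$. By Markov's inequality, with probability at least $13/15$ at most half of the events in (13), for $j=1,3,\dots,2Q-1$, occur. In that case no call is $(2Q+1)$-deep, and the output equals a point $\hat x$ determined by $\sigma_1,\dots,\sigma_{2Q+1}$.

For $J$ large, the remaining blocks of $x^*$ have squared norm at least

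$$\tfrac12R^2(1-1/N)^{2Q+1}>\varepsilon^2.$$

Reversing their signs shows that $\|\hat x-x^*\|\le\varepsilon$ has probability at most $1/2$. The success probability is thus at most $1/2+2/15<2/3$. Hence $T>n_0Q/2$, which is of order $m\kappa\log(R/\varepsilon)$. $\square$

## 5. Conclusions

Under Assumption 2, together with (3) when there are several pieces, a predictor that excludes a ball and a corrector that steps towards the remaining convex set give linear convergence for every $r>0$. For $c=d\ge Kr$, the number of calls has optimal order in this class, both for one piece with quasiconvex sections and for any number of pieces with convex sections.

Some questions remain open. For several pieces with quasiconvex sections, our total bound is quadratic in $\log(1/\varepsilon)$, and we do not know whether the factors $m^2$ and $\kappa$ must multiply. The method also requires $r$, $c+d$ and $R$, and Algorithm 8 accumulates constraints. It would be useful to remove these requirements.

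## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] S. D. Flåm and A. S. Antipin, "Equilibrium programming using proximal-like algorithms," *Mathematical Programming*, vol. 78, pp. 29–41, 1997.

[3] G. Mastroeni, "On auxiliary principle for equilibrium problems," in *Equilibrium Problems and Variational Models*, Kluwer, 2003.

[4] T. T. V. Nguyen, J. J. Strodiot, and V. H. Nguyen, "A bundle method for solving equilibrium problems," *Mathematical Programming*, vol. 116, pp. 529–552, 2009.

[5] Z.-K. Bao, M. Huang, and X.-Q. Xia, "A predictor-corrector method for solving equilibrium problems."

[6] T. D. Quoc, L. D. Muu, and V. H. Nguyen, "Extragradient algorithms extended to equilibrium problems," *Optimization*, vol. 57, 2008.

[7] P. M. Duc, L. D. Muu, and N. V. Quy, "Solution-existence and algorithms with their convergence rate for strongly pseudomonotone equilibrium problems," *Pacific Journal of Optimization*, vol. 12, 2016.

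[8] P. T. Vuong and J. J. Strodiot, "A dynamical system for strongly pseudo-monotone equilibrium problems," *Journal of Optimization Theory and Applications*, vol. 185, 2020.

[9] B. V. Dinh, T. T. H. Thanh, B. T. Tuyen, and J.-S. Chen, "The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces," *Optimization Letters*, 2026, doi:10.1007/s11590-026-02328-3.

[10] L. H. Yen and L. D. Muu, "A subgradient method for equilibrium problems involving quasiconvex bifunction," *Operations Research Letters*, vol. 48, 2020.

[11] L. H. Yen and L. D. Muu, "An extragradient algorithm for quasiconvex equilibrium problems without monotonicity," arXiv:2112.03483.

[12] A. Iusem and F. Lara, "Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems," *Journal of Optimization Theory and Applications*, vol. 193, 2022.

[13] L. M. Després and N. Pischke, "On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces," arXiv:2606.27563.

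[14] Z. Zhang and S. Sra, "Linearly convergent algorithms for nonsmooth problems with unknown smooth regions," arXiv:2507.19465.

[15] Z. Lin and Z. Zhang, "Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization," arXiv:2601.14680.

[16] P. Huard, "Resolution of mathematical programming with nonlinear constraints by the method of centres," in *Nonlinear Programming*, North-Holland, 1967.

[17] Z. Chen and W. Maass, "On-line learning of rectangles and unions of rectangles," *Machine Learning*, vol. 17, 1994.

[18] P. Auer, "On-line learning of rectangles in noisy environments," in *Proceedings of the Sixth Annual Conference on Computational Learning Theory*, 1993.

[19] G. Braun, C. Guzmán, and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," *IEEE Transactions on Information Theory*, vol. 63, 2017.
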